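# A Short Proof of Linear-Rate Bounds for Normalized and Clipped SGD under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lobanov and Gasnikov stated that Normalized Stochastic Gradient Descent (NSGD) minimizes a convex $(L_0,L_1)$-smooth function in $\mathcal O\big((L_1R+L_0R^2/\varepsilon)\log\frac1\varepsilon\big)$ iterations. We give a short deterministic proof that applies one inequality twice. The original proof assumes without justification that the iterates never move farther from the minimizer than they start, and its error bound is false for very long runs. We prove that bound for every horizon under this assumption, and throughout the linear phase without it. The claimed complexity follows without the assumption and with a smaller batch. The same argument gives the claimed iteration complexity of Clipped SGD.

## 1 Introduction

We study the problem
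$$\min_{x\in\mathbb R^d}\ \{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)]\},$$
where $f$ is convex and $(L_0,L_1)$-smooth. It is accessed through batches of $B$ stochastic gradients, each with variance at most $\sigma^2$ and bias at most $\zeta$. Put $s^2=\sigma^2/B+\zeta^2$.

The main result of Lobanov and Gasnikov [1] concerns NSGD with step size $\eta\le\lambda/[2(L_0+L_1\lambda)]$, where $\lambda>0$. Their Theorem 4.1 (for $\zeta=0$) and Lemma 5.3 (for $\zeta>0$) assert that
$$\mathbb E f(x^N)-f^*\lesssim\Big(1-\frac\eta R\Big)^N\big(f(x^0)-f^*\big)+\frac{s^2MR}{\lambda^2}+\lambda R,\tag{1}$$
where $R=\|x^0-x^*\|$ and $M$ bounds the gradients along the run.

**Distance to the solution.** The proof in [1] has four cases, according to the sizes of the true and sampled gradients. Each case uses the property
$$\|x^k-x^*\|\le R\quad\text{almost surely, for }0\le k\le N.\tag{T}$$
This property is not proved there, and noise can destroy it. Without (T), inequality (1) is false for large $N$, even in dimension one (Appendix D.1). So no proof of the literal statement exists, and the question becomes:

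> *Is there a short proof of the linear rate that needs no bound on the trajectory?*

### 1.1 Main Contributions

- We prove a bound for NSGD that holds on every sample path, for arbitrary gradient errors (Theorem 1). Appendices A and B.1 contain the whole proof.
- We deduce (1) for all $N$ under (T). Without (T), we deduce it up to a horizon at which the geometric term has already reached the error floor (Corollary 2).
- We obtain the iteration complexity of [1] with neither (T) nor $M$ (Corollary 3).
- We carry the argument over to Clipped SGD (ClipSGD). The bound printed in [1] for that method also needs correction, and Section 4 says which parts we recover.

*Table 1: Batch sizes, up to constants, for accuracy $\varepsilon$ with $\zeta=0$ and the iteration counts of [1]. Here $\mathcal R=\eta+MR/c^2+R/c$, and $c$ is the clipping radius.*

| Algorithm | Batch size | Uses (T)? | Reference |
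|---|---|---|---|
| NSGD | $\sigma^2MR^3/\varepsilon^3$ | yes | stated in [1] |
| NSGD | $(\sigma^2R^2/\varepsilon^2)\log^2\frac1\varepsilon$ | no | Corollary 3 |
| ClipSGD | $\sigma^2\mathcal R/\varepsilon$ | yes | stated in [1] |
| ClipSGD | $\sigma^2\eta N/\varepsilon$ | no | Theorem 4 |
| ClipSGD | $(\sigma^2\mathcal R/\varepsilon)\log N$ | yes | Proposition 5 |

### 1.2 Formal Setting and Assumptions

**Notations.** Norms are Euclidean. When a minimizer $x^*$ exists, we write $f^*=f(x^*)$ and $F_k=\mathbb Ef(x^k)-f^*$. The number $M$ is an almost sure bound on $\|\nabla f(x^k)\|$ for $0\le k\le N$.

We allow $R$ to be any upper bound on the initial distance. We require it to be at least the maximal step length, which for NSGD just says that the base in (1) is nonnegative.

**Assumption on objective function.** Throughout, $f$ is convex and differentiable, and
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|\quad\text{whenever }\|y-x\|\le1/L_1.$$

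**Assumptions on gradient oracle.** For every $x$, the oracle satisfies
$$\|\mathbb E\mathbf g(x,\xi)-\nabla f(x)\|\le\zeta,\qquad\mathbb E\|\mathbf g(x,\xi)-\mathbb E\mathbf g(x,\xi)\|^2\le\sigma^2.$$
Let $g^k$ be the average of $B$ fresh independent responses at $x^k$, and let $\delta_k=\|g^k-\nabla f(x^k)\|$. Then $\mathbb E\delta_k^2\le s^2$ and $\mathbb E\delta_k\le s$.

### 1.3 Paper Organization

Section 2 reviews earlier work. Sections 3 and 4 state the results for NSGD and ClipSGD. Section 5 describes their limits, and Section 6 concludes. Proofs and counterexamples are in the Appendix.

## 2 Related Works

**Algorithms under $(L_0,L_1)$-smoothness.** The condition comes from [2, 3]. Linear-rate terms for deterministic convex problems appear in [4, 5], and high-probability bounds for clipping appear in [6].

The closest successor of [1] is the work of Lobanov and Koloskova [7]. It treats ClipSGD and the smoothed normalization $g/(\|g\|+\lambda)$ under a strong growth condition, with an extension of the latter to additive noise. Its convex results take almost every $f(\cdot,\xi)$ to be convex and generalized smooth. Rudomanov et al. [8] attain the optimal oracle complexity with a different, two-stage method. *Here the algorithms and the noise model of [1] are unchanged.*

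**Proof techniques.** Under (T), a short proof is available from known ideas. One can use the descent lemma for normalized steps [9], or compare the next iterate with a convex combination of $x^k$ and $x^*$, as Kovalev does [10]. In [10], boundedness comes from an extra assumption or from weight decay.

Moving reference points were used for last-iterate bounds by Zamani and Glineur [11], and for deterministic normalized descent by Takezawa and Gorbunov [12]. Our reference point moves by projection onto a moving ball, which is Moreau's catching-up scheme [13]. *The step we have not found in earlier work is that this projection barely raises the objective, so it can replace (T).*

## 3 Normalized Stochastic Gradient Descent

**Algorithm 1 (NSGD).** For $k=0,\dots,N-1$, set $x^{k+1}=x^k-\eta g^k/\|g^k\|$. If $g^k=0$, set $x^{k+1}=x^k$.

> **Theorem 1.** Let $\lambda>0$ and $0<\eta\le\lambda/[2(L_0+L_1\lambda)]$. Let $z\in\mathbb R^d$ and $R\ge\max\{\|x^0-z\|,\eta\}$. For any vectors $g^0,\dots,g^{N-1}$, Algorithm 1 satisfies
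> $$f(x^N)-f(z)\le\Big(1-\frac{3\eta}{4R}\Big)^N\big(f(x^0)-f(z)\big)+\frac{\lambda R}3+\frac{N\eta^2\lambda}{4R}+2\eta\sum_{k<N}\delta_k.$$

The proof compares $x^k$ with an *anchor* $z^k$, which starts at $z$ and is dragged just enough to stay within distance $R$ of the iterate. The anchor moves only when a step leads away from it. By convexity, this happens only when the new iterate is already almost as good as the anchor. Dragging the anchor toward that iterate therefore costs little.

> **Corollary 2 (the bound of [1]).** In Theorem 1, let $z=x^*$. Suppose that either
>
> (a) property (T) holds, or
>
> (b) $N\le\bar N:=\dfrac R\eta\min\Big\{\dfrac R\eta,\sqrt{\dfrac M\lambda}\Big\}$.
>
> Then
> $$F_N\le\Big(1-\frac{3\eta}{4R}\Big)^NF_0+\frac{2s^2MR}{\lambda^2}+2\lambda R.\tag{2}$$
> Inequality (1) also holds, with an absolute constant and with base exactly $1-\eta/R$. For $N\ge\bar N$, the first term of (2) is at most $\lambda R$.

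The argument in [1] produces the base $1-\eta/(4R)$, so (2) already improves on it. The last sentence of the corollary says that (b) covers the whole linear phase. Appendix D.1 shows that the threshold $(R/\eta)\sqrt{M/\lambda}$ cannot be raised by more than a constant factor.

> **Corollary 3 (complexity).** Let $\zeta=0$, $R\ge\|x^0-x^*\|$, $0<\varepsilon<F_0$ and $\ell=\ln(F_0/\varepsilon)$. Choose
> $$\lambda=\frac\varepsilon R,\quad\eta=\min\Big\{R,\frac\lambda{2(L_0+L_1\lambda)}\Big\},\quad N=\Big\lceil\frac{4R\ell}{3\eta}\Big\rceil,\quad B\ge\frac{\sigma^2R^2(1+\ell)^2}{\varepsilon^2}.$$
> Then $F_N\le5\varepsilon$ and $N=\mathcal O\big((L_1R+L_0R^2/\varepsilon)(1+\ell)\big)$.

Since $(1+\ell)^2\le2F_0/\varepsilon\le2MR/\varepsilon$, the batch size of [1] is also sufficient.

**Remark (the case $L_0=0$).** A nonconstant function with $L_0=0$ has no minimizer, which is why Theorem 1 allows any $z$. Take $\eta=1/(2L_1)$ and let $\lambda\to0$. Then
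$$\mathbb Ef(x^N)-f(z)\le\Big(1-\frac3{8L_1R}\Big)^N\big(f(x^0)-f(z)\big)+\frac{Ns}{L_1}.$$
For small enough $s$, this gives the count $N=\mathcal O(L_1R\log\frac1\varepsilon)$ announced in [1]. Here $z$ is an $\varepsilon$-optimal point, so $R$ depends on $\varepsilon$.

## 4 Clipped Stochastic Gradient Descent

**Algorithm 2 (ClipSGD).** For $k=0,\dots,N-1$, set $x^{k+1}=x^k-\eta\,\mathrm{clip}_c(g^k)$, where $\mathrm{clip}_c(g)=\min\{1,c/\|g\|\}\,g$.

For $\zeta=0$, Theorem 3.1 of [1] asserts that
$$F_N\lesssim\Big(1-\frac{\eta c}R\Big)^KF_0+\frac{R^2}{\eta(N-K)}+\mathcal Rs^2.\tag{3}$$
A constant in the base is suppressed: the one-step estimates there give $1-\eta c/(4R)$. The number $K$ counts the small-gradient iterations in the statement, but the large-gradient iterations in the proof. Our bounds hold for every $K$, so they cover both readings.

> **Theorem 4.** Let $0<\eta\le1/[4(L_0+L_1c)]$, $f(z)\le f(x^0)$ and $R\ge\max\{\|x^0-z\|,\eta c\}$. For any vectors $g^k$ and every $0\le K<N$, Algorithm 2 satisfies
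> $$f(x^N)-f(z)\le\Big(1-\frac{\eta c}{2R}\Big)^K\big(f(x^0)-f(z)\big)+\frac{4R^2}{\eta(N-K)}+2\eta\sum_{k<N}\delta_k^2.$$

Up to the constant in the base, this proves (3) without (T) for $N\le\mathcal R/\eta$. It also gives the iteration count
$$N=\mathcal O\Big(\frac R{\eta c}\log\frac1\varepsilon+\frac{R^2}{\eta\varepsilon}\Big)$$
of [1], with $B=\mathcal O(\sigma^2\eta N/\varepsilon)$. This batch is larger than the one claimed in [1] when $\eta N>\mathcal R$.

For unrestricted $N$, (3) is false (Appendix D.1). Under (T), it holds up to a logarithm.

> **Proposition 5.** In Theorem 4, let $z=x^*$ and assume (T). For every $0\le K<N$,
> $$F_N\le\Big(1-\frac{\eta c}{2R}\Big)^KF_0+\frac{3R^2}{2\eta(N-K)}+(4\mathcal Rs^2+2R\zeta)\Big(3+\ln\Big(1+\frac{\eta cN}{4R}\Big)\Big).$$

The logarithm cannot be dropped, even under (T) (Appendix D.2).

## 5 Discussion and Future Works

Theorem 1 uses no independence or unbiasedness. It therefore applies to any gradient estimator whose error has a bounded first moment, including finite-difference estimators. We do not rederive the estimator bounds behind the zero-order theorems of [1].

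We leave two questions open. The first is how far the restriction $N\le R^2/\eta^2$ in Corollary 2(b) can be relaxed. The second is whether ClipSGD attains the batch size of [1], up to logarithms, without (T).

## 6 Conclusion

The linear rate of NSGD needs a good comparison point near the iterate, but that point need not be the minimizer. Letting it follow the iterate removes both the four-case analysis and the unproved trajectory bound of [1].

## References

1. A. Lobanov, A. Gasnikov. Power of generalized smoothness in stochastic convex optimization: first- and zero-order algorithms. arXiv:2501.18198.
2. J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020.
3. B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. NeurIPS, 2020.
4. A. Lobanov, A. Gasnikov, E. Gorbunov, M. Takáč. Linear convergence rate in convex setup is possible! arXiv:2412.17050.
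5. D. Vankov, A. Rodomanov, A. Nedić, L. Sankar, S. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. ICLR, 2025.
6. O. Gaash, K. Levy, Y. Carmon. Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. NeurIPS, 2025.
7. A. Lobanov, A. Koloskova. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800.
8. M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part IV. arXiv:2612.10111.
9. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
10. D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
11. M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
12. Y. Takezawa, E. Gorbunov. Last-iterate convergence rate of normalized gradient descent under Hölder smoothness. arXiv:2610.06070.
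13. J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations 26, 1977.
14. M. Jaggi. Revisiting Frank–Wolfe. ICML, 2013.
15. O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
16. A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping. ICML, 2023.
17. J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475.
18. N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
19. B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

# Appendix

## A Auxiliary Results

Within one iteration, write $x=x^k$, $x^+=x^{k+1}$, $g=g^k$, $\delta=\delta_k$ and $h=\|x^+-x\|$. Both methods have $h\le1/L_1$.

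**One-step inequality.** Integrating the smoothness condition along the step gives
$$f(x^+)\le f(x)+\langle\nabla f(x),x^+-x\rangle+\tfrac12(L_0+L_1\|\nabla f(x)\|)h^2.\tag{4}$$
By convexity, $f(x)\le f(y)+\langle\nabla f(x),x-y\rangle$ for every $y$. Substitute this and use $\|\nabla f(x)-g\|=\delta$:
$$f(x^+)\le f(y)+\langle g,x^+-y\rangle+\delta\|x^+-y\|+\tfrac12(L_0+L_1\|g\|+L_1\delta)h^2.\tag{5}$$

**The anchor.** Let $z^0=z$, and let $z^{k+1}$ be the projection of $z^k$ onto the ball of radius $R$ centered at $x^{k+1}$. Thus $\|x^k-z^k\|\le R$ for all $k$.

The anchor moves only if $r:=\|x^+-z^k\|$ exceeds $R$. In that case $z^{k+1}=z^k+\frac{r-R}r(x^+-z^k)$, so by convexity
$$f(z^{k+1})-f(z^k)\le\frac{r-R}r\big(f(x^+)-f(z^k)\big),\qquad0<r-R\le h.\tag{6}$$

## B Normalized Stochastic Gradient Descent

### B.1 Proof of Theorem 1

Since $\eta L_0\le\lambda/2$ and $\eta L_1\le1/2$, the last term of (5) is at most $\eta(\lambda+\|g\|+\delta)/4$. Also $\langle g,x^+-x\rangle=-\eta\|g\|$. Hence
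$$\langle g,x-y\rangle\le\tfrac34\eta\|g\|\quad\Longrightarrow\quad f(x^+)\le f(y)+\frac{\eta\lambda}4+\delta\Big(\|x^+-y\|+\frac\eta4\Big).\tag{7}$$
We apply (7) twice.

**The iterate improves.** Let $\beta=3\eta/(4R)$ and $y=x+\beta(z^k-x)$. Then $\|x-y\|\le3\eta/4$, so (7) applies, with $\|x^+-y\|\le7\eta/4$. By convexity,
$$f(x^{k+1})\le(1-\beta)f(x^k)+\beta\Big(f(z^k)+\frac{\lambda R}3\Big)+2\eta\delta_k.\tag{8}$$

**The anchor stays good.** If the anchor moves, then $g\ne0$ and
$$\|x-z^k\|^2<r^2=\|x-z^k\|^2-2\eta\frac{\langle g,x-z^k\rangle}{\|g\|}+\eta^2.$$
Thus $\langle g,x-z^k\rangle<\eta\|g\|/2$, and (7) applies with $y=z^k$. By (6) and $\eta\le R<r$,
$$f(z^{k+1})-f(z^k)\le\frac\eta r\Big(\frac{\eta\lambda}4+\delta_k\Big(r+\frac\eta4\Big)\Big)\le\frac{\eta^2\lambda}{4R}+2\eta\delta_k.\tag{9}$$
The final bound is trivially true if the anchor does not move.

**Summation.** Put
$$D_k=f(z)+\frac{\lambda R}3+\sum_{j<k}\Big(\frac{\eta^2\lambda}{4R}+2\eta\delta_j\Big).$$
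By (9), $f(z^k)+\lambda R/3\le D_k$. Also $2\eta\delta_k\le D_{k+1}-D_k$. So (8) gives
$$f(x^{k+1})-D_{k+1}\le(1-\beta)\big(f(x^k)-D_k\big).$$
Iterating and using $D_0\ge f(z)$ proves the theorem. ∎

### B.2 Proof of Corollaries 2 and 3

**Inequality (2) in case (a).** Under (T) the anchor stays at $x^*$. Taking expectations in (8) and iterating gives
$$F_N\le(1-\beta)^NF_0+\frac{\lambda R}3+\frac{8sR}3.$$
If $M\ge\lambda$, use $2s\le\lambda+s^2M/\lambda^2$. If $M<\lambda$, convexity and (T) give $F_N\le MR\le\lambda R$ directly.

**Inequality (2) in case (b).** Take expectations in Theorem 1. We have $N\eta^2\lambda/(4R)\le\lambda R/4$ and
$$2\eta Ns\le2Rs\sqrt{M/\lambda}\le\lambda R+\frac{s^2MR}{\lambda^2}.$$

**Length of the linear phase.** Over a displacement of length $t\le\eta$, the smoothness condition lets $\lambda+\|\nabla f\|$ grow by a factor of at most $1+t/(2\eta)$. Subdividing the segment from $x^*$ to $x^0$ therefore gives
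$$F_0\le R\|\nabla f(x^0)\|\le\lambda R\,e^{R/(2\eta)}.\tag{10}$$
Hence $(1-\beta)^NF_0\le\lambda R$ if $N\ge R^2/\eta^2$.

The same holds if $N\ge uR/\eta$ with $u=\sqrt{M/\lambda}$. Indeed, $F_0\le MR=\lambda Ru^2$ and $u^2e^{-3u/4}\le1$. Only the exact base remains in Corollary 2, and it is treated in B.3.

**Corollary 3.** By (10), $\ell\le R/(2\eta)$, so $N\le\frac53R^2/\eta^2$. Also $\eta N\le\frac43R(1+\ell)$ and $s\le\varepsilon/[R(1+\ell)]$. In expectation, the four terms of Theorem 1 are therefore at most $\varepsilon$, $\varepsilon/3$, $5\varepsilon/12$ and $8\varepsilon/3$. Their sum is below $5\varepsilon$.

Finally, $R/\eta=\max\{1,\,2(L_1R+L_0R^2/\varepsilon)\}$. We have $L_1R+L_0R^2/\varepsilon>1$, since otherwise (4), applied from $x^*$ to $x^0$, would give $F_0\le\varepsilon/2$. This proves the bound on $N$. ∎

### B.3 The exact base in (1)

This refinement only changes $3/4$ into $1$, and no complexity result depends on it.

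If $N>\bar N$, or if $\eta>R/2$, then B.2 and (10) bound the first term of (2) by $e\lambda R$, and (1) follows. So assume $N\le\bar N$ and $\eta\le R/2$.

At step $k$, project the anchor using the radius $\rho_k=\max\{\|x^k-z^k\|,3R/4\}$ in place of $R$. These radii are nonincreasing and at most $R$. Inequality (8) is unchanged, and (9) holds with $3R$ in place of $4R$.

Call a step *fast* if $\langle g,x-z^k\rangle\le\frac34R\|g\|$, and *slow* otherwise.

- In a fast step, (7) applies with $y=x+\frac\eta R(z^k-x)$. This gives (8) with $\beta=\eta/R$ and error term $3\eta\delta_k$.
- In a slow step, $\rho_k>3R/4$ and $\|x^+-z^k\|^2\le\rho_k^2-\frac32\eta R+\eta^2\le\rho_k^2-\eta R$.

Every slow step except the last thus lowers $\rho_k^2$ by at least $\eta R$. There are at most $1+7R/(16\eta)\le R/\eta$ slow steps. Since $1-\frac{3\eta}{4R}\le(1-\frac\eta R)(1+\frac\eta{2R})$, the summation in B.1 now yields
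$$f(x^N)-f^*\le\sqrt e\,\Big(1-\frac\eta R\Big)^NF_0+\frac{\lambda R}3+\frac{N\eta^2\lambda}{3R}+3\eta\sum_{k<N}\delta_k.$$
Taking expectations as in case (b) gives (1). ∎

## C Clipped Stochastic Gradient Descent

### C.1 Proof of Theorem 4

Now $h=\eta\min\{\|g\|,c\}$. Hence $(L_0+L_1\|g\|)h\le\|g\|/4$ and $L_1h\le1/4$, and (5) becomes
$$f(x^+)\le f(y)+\langle g,x-y\rangle-\tfrac78h\|g\|+\delta\big(\|x^+-y\|+h/8\big).\tag{11}$$

**The iterate improves.** Let $0\le\beta\le\bar\beta:=\eta c/(2R)$ and $y=x+\beta(z^k-x)$. Then $\|x-y\|\le\beta R$. Young's inequality and $h\le\eta\|g\|$ give $\frac98\delta h\le\frac38h\|g\|+\eta\delta^2$. So (11) implies
$$f(x^+)\le f(y)+\|g\|(\beta R-h/2)+\delta\beta R+\eta\delta^2.$$
The term $\|g\|(\beta R-h/2)$ is nonpositive if $\|g\|\ge c$, and at most $\beta^2R^2/(2\eta)$ otherwise. Also $\delta\beta R\le\beta^2R^2/(2\eta)+\eta\delta^2/2$. Thus
$$f(x^+)\le(1-\beta)f(x)+\beta f(z^k)+\frac{\beta^2R^2}\eta+2\eta\delta^2.$$

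**The anchor stays good.** Suppose it moves, and put $p=r-R$. Expand $r^2$, and use $\|g\|/h\ge1/\eta$ and $r^2-R^2\ge pr$:
$$\langle g,x-z^k\rangle=\frac{\|g\|}{2h}\big(h^2+\|x-z^k\|^2-r^2\big)\le\frac{h\|g\|}2-\frac{pr}{2\eta}.$$
Since $h\le r$, inequalities (6) and (11) give
$$f(z^{k+1})-f(z^k)\le p\Big(\frac{9\delta}8-\frac p{2\eta}\Big)\le\eta\delta^2.$$

**Summation.** Put $H_k=f(x^k)-f(z)-2\eta\sum_{j<k}\delta_j^2$. The two estimates show that
$$H_{k+1}\le(1-\beta)H_k+\frac{\beta^2R^2}\eta\quad\text{for every }\beta\in[0,\bar\beta].$$
Taking $\beta=\bar\beta$ for $K$ steps gives $H_K\le A+\bar\beta R^2/\eta$, where $A=(1-\bar\beta)^KH_0\ge0$.

For $k\ge K$, use the Frank–Wolfe weights [14] $\beta=2/n_k$, with $n_k=k-K+2/\bar\beta$. Since $(1-\frac2n)\frac4n+\frac4{n^2}\le\frac4{n+1}$, induction gives $H_k\le A+4R^2/(\eta n_k)$. Take $k=N$. ∎

### C.2 Proof of Proposition 5

We derive a descent estimate as in [1, 16], then apply the suffix-averaging argument of Shamir and Zhang [15]. Put
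$$a=\nabla f(x),\quad v=\mathrm{clip}_c(g),\quad\alpha=\min\{1,c/\|a\|\},\quad T=\frac{4R}{\eta c},\quad\omega=4\mathcal Rs^2+2R\zeta.$$

**Descent.** We have $\eta(L_0+L_1\|a\|)\le1/(4\alpha)$ and $1\le1/\alpha\le1+M/c$. Clipping is nonexpansive, so $\|v-\alpha a\|\le\delta$. Insert the identity $2\alpha\langle a,v\rangle=\alpha^2\|a\|^2+\|v\|^2-\|v-\alpha a\|^2$ into (4):
$$\alpha\|a\|^2+\tfrac34\|v\|^2\le\tfrac2\eta\big(f(x)-f(x^+)\big)+(1+M/c)\delta^2.\tag{12}$$
Now $\alpha\|a\|^2\ge c\|a\|-c^2/4$, and (T) gives $\|a\|\ge(f(x)-f^*)/R$. Taking expectations in (12) and iterating yields
$$F_K\le(1-\bar\beta)^KF_0+cR/4+\omega.\tag{13}$$

**Distance.** Since $(t-c/2)_+\le\min\{t,t^2/c\}$ for $t\ge0$,
$$\|g-v\|\le(\|a\|-c/2)_++(\delta-c/2)_+\le(\alpha\|a\|^2+\delta^2)/c.$$
Let $y=x^*$, or $y=x^j$ with $j\le k$. Then $\|x-y\|\le2R$, so
$$\mathbb E\langle v,x-y\rangle\ge\mathbb E[f(x)-f(y)]-2R\zeta-\frac{2R}c\,\mathbb E\big[\alpha\|a\|^2+\delta^2\big].$$
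Expand $\|x-\eta v-y\|^2$, and use (12) and $\eta\le R/c$:
$$\mathbb E[f(x^k)-f(y)]\le\frac{\mathbb E\|x^k-y\|^2-\mathbb E\|x^{k+1}-y\|^2}{2\eta}+T(F_k-F_{k+1})+\omega.\tag{14}$$

**Summation.** Put
$$S_j=\frac{\sum_{k=j}^{N-1}F_k+TF_N}{N-j+T},$$
so that $S_N=F_N$. Summing (14) over $j\le k<N$ with $y=x^j$ gives $S_j\le F_j+\omega$. Equivalently, $S_{j+1}\le S_j+\omega/(N-j-1+T)$. As $T\ge4$, it follows that
$$F_N\le S_K+\omega\big(1+\ln(1+N/T)\big).$$
Summing (14) over $K\le k<N$ with $y=x^*$ gives
$$S_K\le\frac{R^2/(2\eta)+TF_K}{N-K+T}+\omega.$$
Substitute (13) and use $TcR/4=R^2/\eta$. ∎

## D Additional Clarification

### D.1 Inequalities (1) and (3) fail without (T)

Skewed noise is known to bias normalized and clipped steps [16, 17]. Let $0<\mu\le1$, and on $\mathbb R$ take
$$f(x,\xi)=\mu\sqrt{1+x^2}+\xi x,\qquad\mathbb P(\xi=-2\mu)=\tfrac34,\quad\mathbb P(\xi=6\mu)=\tfrac14.$$
The assumptions hold with $L_0=1$, $L_1=0$, $\zeta=0$ and $\sigma^2=12\mu^2$. Take $B=1$ and $x^0=1$, so that $R=1$. Since $|f'|<\mu$, every sampled gradient has the sign of $\xi$ and modulus greater than $\mu$.

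For NSGD with $\lambda=1$ and any $\eta\le1/2$, this gives $\mathbb Ex^N=1+\eta N/2$. Therefore $F_N\ge\mu\eta N/2$. The number $M=\mu^{-2}$ is a valid gradient bound, and equals $\sup|f'|$ when $\mu=1$. With this $M$, the right side of (1) is at most $14$, whereas
$$F_N\ge\frac12\cdot\frac N{(R/\eta)\sqrt{M/\lambda}}.$$

For ClipSGD with $c=\mu$ and $\eta\le1/4$, the same computation gives $F_N\ge\eta\sigma^2N/24$. The right side of (3) is bounded uniformly in $N$ and $K<N$.

### D.2 The logarithm in Proposition 5 is needed

This effect is known for plain SGD [18, 19]. We give a direct example in the present setting.

Let $d=N\ge4$ and $w_i=1/[8(N-i+1)]$. Define $f(x)=\sum_i\psi_i(x_i)$ by $\psi_i(0)=0$ and $\psi_i'(t)=\operatorname{sign}(t)\min\{|t|/4,w_i\}$. The oracle returns $\nabla f(x)$ plus a fair random sign in the first coordinate where $x$ vanishes, if there is one. Take
$$L_0=\tfrac14,\quad L_1=0,\quad\eta=\sigma=B=M=1,\quad c=R=\sqrt N,\quad x^0=x^*=0.$$

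No gradient is clipped. Step $i$ sets $|x_i|=1$, and each of the $N-i$ later steps lowers it by $w_i$, so it stays in $[7/8,1]$. Thus (T) holds, and
$$f(x^N)\ge\sum_i\big(\tfrac78w_i-2w_i^2\big)\ge\tfrac5{64}\ln N.$$
No iteration has $\|\nabla f(x^k)\|\ge c/2$, so the count used in the proof in [1] is $K=0$. The right side of (3) is then at most $4$.
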